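# The Regularized Empirical Score Gives Differentially Private Samples and Needs No Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized empirical score $\nabla\hat p_t/(\hat p_t\vee\rho_t)$ is a proof device in the theory of score-based generative models. We ask what its floor $\rho_t=\kappa n^{-1}(2\pi t)^{-d/2}$ does to the generated samples. We prove that the floor alone makes the reverse SDE differentially private. Changing one of the $n$ observations changes the law of the whole trajectory by $O(\lambda/(n\kappa))$ in Rényi divergence of order $\lambda\lesssim\kappa$. The constant is universal, and the process may run to time zero. With early stopping, far more than $n$ samples can be released privately at the non-private minimax rate. Without early stopping, the floor acts as a local bandwidth. For sub-Gaussian $s$-Hölder densities with $s\le4$ and $s(d-2)\le2d$, the marginal law of an $(\varepsilon,\delta)$-private sample is within $\tilde O((n\varepsilon)^{-s/(s+d)})$ of the target in total variation. The sampler does not know $s$, and no density lower bound is assumed. Up to logarithms, no private algorithm does better.

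## 1 Introduction

Score-based generative models (SGMs) draw samples by running a diffusion backwards with a drift learned from data [2]. If the drift is the exact score of the smoothed empirical density $\hat p_t$, the process ends at a training point. Statistical analyses therefore stop at a positive noise level $t_0$. Several also replace the empirical score by

$$b_t=\frac{\nabla\hat p_t}{\hat p_t\vee\rho_t},\qquad \rho_t=\frac{\kappa}{n}(2\pi t)^{-d/2}.\tag{1}$$

The floor $\rho_t$ comes from empirical Bayes [3, 4], and Wibisono, Wu and Yang [5] brought it to score estimation. Fu and Lee [1] use (1) at every noise level, with $\kappa=1/e$, as the surrogate that their networks approximate. In these works the floor serves to bound the score error.

The floor also has a concrete meaning. It is the height of $\kappa$ coincident kernels, so the drift weakens wherever fewer than about $\kappa$ observations lie within distance $\sqrt t$. This suggests the following questions.

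*What does the floor do to the generated samples? How much can they reveal about one observation? Is early stopping still needed once the floor is present?*

Work on the privacy of SGMs takes two routes.

(i) *Privatizing the score.* Dockhorn et al. [6] train with private gradients. Gao, Hung, Wu and Yu [7] combine the exponential mechanism with a private histogram, and obtain nearly minimax rates for positive densities with Hölder scores.

(ii) *Using the sampler's own noise.* Cheng, Kim and Park [8] clip the empirical denoiser and replace its denominator by a public constant. Their privacy bound diverges as the noise level tends to zero, and they evaluate accuracy empirically. Wei et al. [9] find that unmodified discrete diffusion models have only weak privacy.

Two related ideas come from outside this literature. Bertazzi et al. [10] use Girsanov's theorem for the privacy of Langevin samplers. Wasserman and Zhou [11] obtain privacy by sampling from a histogram with pseudo-counts, which is a single-scale ancestor of our mechanism. Private sampling as a statistical task was introduced by Raskhodnikova et al. [12], and extended to several samples by Cheu and Nayak [13].

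On early stopping, the rates of [1, 14] need a $t_0$ tuned to the smoothness $s\le2$. Dou et al. [15] avoid early stopping with a purpose-built estimator for densities bounded below. Baptista et al. [16] observe numerically that a floor reduces memorization in the reverse ODE. We know of no privacy guarantee for (1), and no convergence rate for its reverse SDE at time zero.

**Table 1.** Guarantees for SGMs. The two errors are defined in Section 2.2.

| Paper | Source of privacy | Stopping time | Accuracy |
|---|---|---|---|
| [1, 14] | none | tuned, $s\le2$ | estimation error $\tilde O(n^{-s/(2s+d)})$ |
| [7] | privatized score | positive | nearly minimax estimation error |
| [8] | clipping, constant denominator | positive | empirical |
| Theorem 2 | the floor | tuned, $s\le 2$ | estimation error $\tilde O(n^{-s/(2s+d)}+(\kappa/n)^{s/(s+d)})$ |
| Theorem 3 | the floor | zero, $s\le4$ | sampling error $\tilde O((\kappa/n)^{\frac{s}{s+d}\wedge\frac2d})$ |

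### 1.1 Our contributions

**Privacy from the floor.** Theorem 1 gives a Rényi bound of order $1/(n\kappa)$ for complete trajectories. It has no logarithmic factor and does not depend on the dimension or the stopping time. The sampler uses no noise beyond that of the reverse SDE.

**The cost of the floor.** A Feynman–Kac formula shows that the floor costs an amount linear in $\kappa$ in total variation. Hence $\kappa$ can grow polynomially without affecting the minimax rate (Theorem 2).

**Optimal sampling without early stopping.** Run to time zero, the sampler adapts to unknown smoothness, including a range beyond $s=2$ in every dimension (Theorem 3). Theorem 4 gives matching lower bounds up to logarithms.

Section 2 defines the sampler and Section 3 states the results. Section 4 presents the main lemmas, and Section 5 discusses limitations. Complete proofs are in the appendix. They do not rely on the theorems of [1].

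## 2 Preliminaries and Background

### 2.1 Notations and definitions

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. The notation $\tilde O$ hides powers of $\log n$ and constants depending on $d$ and on the parameters of Section 3.1. Such bounds are meant for large $n$. The Rényi divergence of order $\lambda$ is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q[(dP/dQ)^\lambda]$.

Two data sets are *neighbors* if they differ in one entry. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* (DP) if, for all neighbors $S,S'$ and all events $A$,

$$\Pr[\mathcal M(S)\in A]\le e^\varepsilon\Pr[\mathcal M(S')\in A]+\delta.$$

### 2.2 Score-based generative models

**Forward process.** We use Brownian motion, so $P_t$ has density $p_t=p_0*\varphi_t$. For $S=(x_1,\dots,x_n)$, let $\hat p_t=\frac1n\sum_i\varphi_t(\cdot-x_i)$. The Ornstein–Uhlenbeck dynamics of [1] differ by a deterministic change of time and scale, which preserves the form (1).

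**Reverse process.** Put

$$z_t(y)=\frac{\hat p_t(y)}{\rho_t}=\frac1\kappa\sum_{x\in S}e^{-|y-x|^2/2t},\qquad\text{so that}\qquad b_t=\frac{\nabla z_t}{z_t\vee1}.$$

With $W$ a standard Brownian motion, the sampler is

$$Y_t=Y_T+\int_t^Tb_u(Y_u)\,du+W_{T-t},\qquad Y_T\sim\mathcal N(0,TI_d).\tag{2}$$

The drift is locally Lipschitz for $t>0$, and Appendix A shows that

$$|b_t|^2\le\frac2t\bigl(1+\log_+(n/\kappa)\bigr).\tag{3}$$

So (2) has a unique solution, continuous up to $t=0$. We write $\mathbb Q^S$ for the law of the trajectory and $Q_t^S$ for the law of $Y_t$.

**Problem statement.** For $S\sim P_0^{\otimes n}$ we study two errors. The *estimation error* $\mathbb E\,\mathsf{TV}(Q_t^S,P_0)$ is the criterion of [1]. The *sampling error* $\mathsf{TV}(\mathbb EQ_t^S,P_0)$ is the criterion of [12], and compares one released point with one fresh observation.

## 3 Main Results

### 3.1 Assumptions

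Observations are first projected onto the ball of radius $\sqrt T$ about the origin. Privacy needs no other assumption. For accuracy we set $T=n^4$ and use the following.

**Assumption 1 (Sub-Gaussian distribution).** $P_0(|X|>u)\le2e^{-u^2/2\alpha^2}$ for all $u>0$.

**Assumption 2 (Hölder density).** The derivatives of $p_0$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of the top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

### 3.2 Privacy of the regularized empirical score

**Theorem 1 (Privacy of the trajectory).** Let $d\ge1$, $n\ge2$ and $T,\kappa>0$.

1. For every $S$, the law $\mathbb Q^S$ is equivalent to the law of (2) with zero drift. In particular $Y_0$ has a density, and is almost surely not a training point.
2. For all neighbors $S,S'$ and all $2\le\lambda\le\kappa/31$,
$$D_\lambda(\mathbb Q^S\|\mathbb Q^{S'})\le\frac{6000\,\lambda}{n\kappa}.$$

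**Corollary 1.** Let $0<\varepsilon\le1$, $0<\delta\le1/e$ and $C_0=36000$. The release of $m$ independent trajectories is $(\varepsilon,\delta)$-DP whenever

$$\kappa\ge C_0\Bigl(\frac1\varepsilon+\frac m{n\varepsilon^2}\Bigr)\log\frac1\delta.$$

Part 1 already applies to the floor of [1]. Raising that floor by a factor of order $\log(1/\delta)$ makes a synthetic data set of size $n$ private, for constant $\varepsilon$.

### 3.3 Distribution estimation with early stopping

**Theorem 2 (Estimation error).** Suppose that Assumption 1 holds and $1\le\kappa\le n$. For $n^{-2/d}\le t_0\le1$,

$$\mathbb E\,\mathsf{TV}(Q^S_{t_0},P_{t_0})=\tilde O\bigl(n^{-1/2}t_0^{-d/4}+\kappa n^{-1}t_0^{-d/2}\bigr).$$

If Assumption 2 also holds with $s\le2$, then $t_0=n^{-2/(2s+d)}\vee(\kappa/n)^{2/(s+d)}$ gives

$$\mathbb E\,\mathsf{TV}(Q^S_{t_0},P_0)=\tilde O\bigl(n^{-s/(2s+d)}+(\kappa/n)^{s/(s+d)}\bigr).$$

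The non-private rate thus survives up to $\kappa=n^{s/(2s+d)}$. For constant $\varepsilon$ and polynomially small $\delta$, this permits the private release of order $n^{1+s/(2s+d)}/\log n$ samples.

### 3.4 Sampling without early stopping

**Theorem 3 (Errors at time zero).** Suppose that Assumptions 1 and 2 hold with $0<s\le4$, and that $4\log n\le\kappa\le n$. Let $\beta=\frac s{s+d}\wedge\frac2d$. Then

$$\mathsf{TV}(\mathbb EQ_0^S,P_0)=\tilde O\bigl((\kappa/n)^\beta\bigr),\qquad \mathbb E\,\mathsf{TV}(Q_0^S,P_0)=\tilde O\bigl((\kappa/n)^\beta+\kappa^{-1/2}\bigr).$$

Combining this with Corollary 1 gives the following.

**Corollary 2 (Adaptive private sampling).** Fix $a\ge2$. Let $\delta=n^{-a}$, $1/n\le\varepsilon\le1$ and $\kappa=2C_0\varepsilon^{-1}\log(1/\delta)$. Up to $n\varepsilon$ draws of $Y_0$ are jointly $(\varepsilon,\delta)$-DP. Under Assumptions 1 and 2 with $s\le4$ and $s(d-2)\le2d$, each draw has sampling error $\tilde O((n\varepsilon)^{-s/(s+d)})$.

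**Remark 1.** This sampler uses none of $s$, $L$ and $\alpha$. Near $y$, the floor takes effect at the scale $\sqrt t\approx(\kappa/(np_0(y)))^{1/d}$. This is the bandwidth of the $\kappa$-nearest-neighbor density estimator [17].

**Theorem 4 (Lower bounds).**

1. Let $s>0$, and let $L,\alpha$ exceed constants depending on $d,s$. Let $1/n\le\varepsilon\le1$ and $\delta\le1/(16n)$. Every $(\varepsilon,\delta)$-DP algorithm that outputs one point has sampling error at least $c_{d,s}(n\varepsilon)^{-s/(s+d)}$ for some $P_0$ satisfying Assumptions 1 and 2.
2. For each $d$ there is $C$ such that the following holds for large $n$. If $T=n^4$ and $1\le\kappa\le n/\log^Cn$, then some neighbors satisfy $\mathrm{KL}(\mathbb Q^S\|\mathbb Q^{S'})\ge1/(n\kappa\log^Cn)$.

## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

The regularized score is the exact score of a function that solves a heat equation with killing. Let $G(z)=e^{z-1}$ for $z\le1$ and $G(z)=z$ for $z\ge1$. Then $z\vee e^{-1}\le G(z)\le z\vee1$ for $z\ge0$. Define

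$$\tilde p_t=\rho_tG(z_t),\qquad V_t=\Bigl[\frac d{2t}(1-z_t)+\frac12|\nabla z_t|^2\Bigr]\mathbf 1\{z_t<1\}\ge0.$$

These satisfy

$$b_t=\nabla\log\tilde p_t,\qquad(\partial_t-\tfrac12\Delta)\tilde p_t=-V_t\tilde p_t.\tag{4}$$

By (4), the ratio of one kernel to $\tilde p_t$ is a bounded supermartingale along the sampler. Its quadratic variation and compensator together control the influence of one observation over all noise levels.

**Lemma 1 (Influence of one observation).** Let $S$ be a finite, possibly empty, data set. Let $b$ and $b'$ be the drifts of $S$ and of $S$ with a point $x$ added. Put $k_t(y)=e^{-|y-x|^2/2t}$ and $f_t=k_t/(eG(z_t))\in[0,1]$, where $z_t$ is built from $S$. Under $\mathbb Q^S$,

$$\mathbb E\Bigl[\int_0^t|b'_u-b_u|^2(Y_u)\,du\Bigm|Y_t=y\Bigr]\le\frac{60}{\kappa^2}f_t(y).$$

At the initial time, $f_T$ has mean $O(\kappa/n)$. This produces the factor $1/(n\kappa)$.

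### 4.2 Proof sketch of Theorem 2

From now on, $q_t$ is the density of $Y_t$ when (2) is started from $\hat p_T$, and $B$ is a Brownian motion running forwards in $t$.

**Lemma 2 (Law of the sampler).** Let $1\le\kappa\le n$ and $0<t\le T$. Then $q_t=\tilde p_tU_t$, where

$$U_t(y)=\mathbb E\Bigl[e^{-\int_t^TV_u(B_u)du}\,\frac{\hat p_T}{\tilde p_T}(B_T)\Bigm|B_t=y\Bigr]\in[0,1].$$

Moreover, with $F(u)=\int\hat p_u\wedge\rho_u$,

$$\mathsf{TV}(q_t,\hat p_t)\le F(T)+\bigl(d+\log(en)\bigr)\int_t^TF(u)\,\frac{du}u.$$

This bound is linear in the floor. It avoids the square root that Pinsker's inequality would introduce.

### 4.3 Proof sketch of Theorem 3

At time zero the output density depends on about $\kappa$ nearby observations. Bounding their fluctuations directly leaves a relative bias of order $1/\kappa$, which is too large when $\kappa$ is logarithmic. We remove it by comparison with a homogeneous Poisson process, for which translation invariance controls the bias. A reflection then cancels the linear term of $p_0$.

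**Lemma 3 (Local bound).** Suppose that $p_0\le L$, $4\log n\le\kappa\le n$ and $T=n^4$, and that the data are not projected. Fix $y$ and $\eta\ge1/n$. Put $\bar p=p_0(y)+\eta$ and $r=2(\log n)(\kappa/(n\bar p))^{1/d}$. Suppose that some $v\in\mathbb R^d$ satisfies

$$|p_0(y+x)-p_0(y)-v\cdot x|\le\eta\Bigl(1\vee\frac{|x|^2}{r^2}\Bigr)\quad\text{for }|x|\le r\sqrt{\bar p/\eta}.\tag{5}$$

Then, for the version of $q_0$ given in Appendix D,

$$\mathbb Eq_0(y)\le p_0(y)+\tilde O(\eta),\qquad\mathbb E\bigl(q_0(y)-p_0(y)\bigr)_+=\tilde O\bigl(\eta+\kappa^{-1/2}p_0(y)\bigr).$$

Theorem 3 follows by choosing $\eta$ at each $y$ and integrating.

## 5 Conclusion and Discussion

### 5.1 Conclusion

The floor of the regularized empirical score is both a privacy parameter and a local bandwidth. Chosen from the privacy budget alone, it gives a nearly optimal private sampler with no stopping time to tune.

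### 5.2 Limitations and future work

**What is released.** The guarantee covers trajectories of the continuous-time SDE. It does not cover the score function or the driving noise, and we do not analyze discretization. A privatized score, as in [7], supports unlimited sampling.

**Optimality.** At time zero we prove optimality for the sampling error only. The estimation bound in Theorem 3 is slower than the minimax rate. We also do not prove that the cap $2/d$ on $\beta$ is sharp.

**Dimension and networks.** The privacy bound is dimension-free, but the accuracy bounds are not. It remains open whether a trained network can inherit Theorem 1.

# Appendix

## A Basic Properties of the Drift

**Proof of (3).** This is the argument of [4, Lemma F.1]. Let $k_i=e^{-|y-x_i|^2/2t}$. Applying Jensen's inequality twice, with weights $k_i/(\kappa z_t)$, gives

$$\Bigl|\frac{\nabla z_t}{z_t}\Bigr|^2\le\frac2t\sum_i\frac{k_i}{\kappa z_t}\log\frac1{k_i}\le\frac2t\log\frac n{\kappa z_t}.$$

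Multiply by $(z_t\wedge1)^2$ and use $(z\wedge1)^2\log(1/z)\le1$. ∎

**Proof of (4).** The first identity holds because $(\log G)'(z)=1/(z\vee1)$. On $\{z_t>1\}$, the function $\tilde p_t=\hat p_t$ solves the heat equation. On $\{z_t<1\}$ we have $G=G'=G''$ and $(\partial_t-\frac12\Delta)z_t=\frac d{2t}z_t$. Hence

$$(\partial_t-\tfrac12\Delta)\bigl(t^{-d/2}G(z_t)\bigr)=t^{-d/2}G(z_t)\Bigl(-\frac d{2t}+\frac d{2t}z_t-\frac12|\nabla z_t|^2\Bigr).\qquad∎$$

The computation involves only $t^{-d/2}G(z_t)$. It therefore applies to the empty data set and to a homogeneous Poisson configuration too. Since $z$ is smooth and $G'$ is Lipschitz, Itô's formula applies to $G(z_t(Y_t))$, by the Itô–Tanaka and occupation time formulas.

## B Privacy

Stochastic differentials in this section run in the direction of decreasing $t$.

### B.1 Proof of Lemma 1

The product $f_t\,t^{-d/2}G(z_t)$ is a multiple of $\varphi_t(\cdot-x)$, so it solves the heat equation. By (4),

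$$(-\partial_t+\tfrac12\Delta+b\cdot\nabla)f=-Vf.$$

Along $Y$, the nonnegative process $4f-f^2$ therefore has drift

$$-(4-2f)Vf-|\nabla f|^2\le-2Vf-|\nabla f|^2.$$

Localization and monotone convergence give

$$\mathbb E\Bigl[\int_0^t\bigl(|\nabla f_u|^2+2V_uf_u\bigr)(Y_u)\,du\Bigm|Y_t=y\Bigr]\le4f_t(y).\tag{6}$$

Let $z'=z+k/\kappa$, and write $z'\vee1=(z\vee1)+\theta k/\kappa$. Here $\theta\in[0,1]$, and $\theta=1$ when $z\ge1$. Subtracting the two drifts gives

$$\kappa(b'-b)=\frac{(\nabla k-kb)+(1-\theta)kb}{z'\vee1}.$$

Now $k=eG(z)f$, $\nabla k-kb=eG(z)\nabla f$ and $G(z)\le z'\vee1$. On $\{z<1\}$ we also have $|b|^2=|\nabla z|^2\le2V$. Thus

$$\kappa^2|b'-b|^2\le e^2\bigl(|\nabla f|+f|b|\mathbf 1\{z<1\}\bigr)^2\le2e^2\bigl(|\nabla f|^2+2Vf\bigr).$$

The lemma follows from (6), since $8e^2<60$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

**Part 1.** In the setting of Lemma 1, work under $\mathbb Q^S$. Let $N=\int(b'-b)(Y)\cdot dW$, and let $A=\int_0^T|b'_u-b_u|^2(Y_u)\,du$ be its total quadratic variation.

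By Lemma 1 and the strong Markov property, the conditional expectation of the quadratic variation remaining after any stopping time is at most $a:=60/\kappa^2$. So $N$ is a BMO martingale. The stochastic exponential of a continuous BMO martingale is uniformly integrable [18, Theorem 2.3].

On each $[t,T]$ with $t>0$, the drifts are bounded and this exponential is the Girsanov density. Hence adding $x$ multiplies the path law by the strictly positive density $Z_x=e^{N-A/2}$. Induction from the empty data set proves part 1, for any initial law.

**Part 2.** Let $S_0$ consist of the $n-1$ common points, and let $x,x'$ be the points that differ. Work under $\mathbb Q^{S_0}$, and let $k_i$ be the kernel of $x_i\in S_0$ at time $T$. A Gaussian integral gives

$$\mathbb E[(k_T/k_i)(Y_T)]=\exp\bigl((|x_i|^2-x\cdot x_i)/T\bigr)\le e^2.$$

By $G(z)\ge z$ and the arithmetic–harmonic mean inequality,

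$$\mathbb Ef_T(Y_T)\le\frac\kappa e\,\mathbb E\frac{k_T}{\sum_ik_i}\le\frac{\kappa}{e(n-1)^2}\sum_i\mathbb E\frac{k_T}{k_i}\le\frac{6\kappa}n.$$

Lemma 1 now gives $\mathbb EA\le360/(n\kappa)$.

Next we use Khas'minskii's argument. Write $A^j$ as $j!$ times an integral over ordered times, and apply the Markov property $j-1$ times. This gives $\mathbb EA^j\le j!\,a^{j-1}\mathbb EA$. Since $\lambda\le\kappa/31$ implies $8\lambda^2a\le\frac12$, summing the series yields

$$\mathbb Ee^{8\lambda^2A}\le1+16\lambda^2\,\mathbb EA\le1+\frac{5760\lambda^2}{n\kappa}=:K.$$

For any real $\theta$, Cauchy–Schwarz gives

$$\mathbb EZ_x^\theta\le\bigl(\mathbb Ee^{2\theta N-2\theta^2A}\bigr)^{1/2}\bigl(\mathbb Ee^{(2\theta^2-\theta)A}\bigr)^{1/2}\le\bigl(\mathbb Ee^{(2\theta^2-\theta)A}\bigr)^{1/2}.$$

Both $\theta=2\lambda$ and $\theta=2-2\lambda$ satisfy $2\theta^2-\theta\le8\lambda^2$, and the same bounds hold for $x'$. Therefore

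$$\mathbb E[Z_x^\lambda Z_{x'}^{1-\lambda}]\le\bigl(\mathbb EZ_x^{2\lambda}\bigr)^{1/2}\bigl(\mathbb EZ_{x'}^{2-2\lambda}\bigr)^{1/2}\le K^{1/2}.$$

Thus $D_\lambda\le2880\lambda^2/((\lambda-1)n\kappa)\le6000\lambda/(n\kappa)$. ∎

**Corollary 1.** Rényi divergence is additive over independent trajectories. A bound $D_\lambda\le D$ for all neighbors implies $(D+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP [19, Proposition 3]. Take

$$\lambda=1+2\varepsilon^{-1}\log(1/\delta)\le3\varepsilon^{-1}\log(1/\delta).$$

The condition on $\kappa$ gives $\lambda\le\kappa/31$ and $6000m\lambda/(n\kappa)\le\varepsilon/2$. ∎

## C Accuracy with Early Stopping

### C.1 Proof of Lemma 2

By (4) and Itô's formula, the Girsanov density of the sampler on $[t,T]$, relative to the driftless process, is

$$\frac{\tilde p_t(Y_t)}{\tilde p_T(Y_T)}\exp\Bigl(-\int_t^TV_u(Y_u)\,du\Bigr).\tag{7}$$

Brownian motion is reversible with respect to Lebesgue measure. Integrating (7) against the initial density $\hat p_T$ therefore gives $q_t=\tilde p_tU_t$.

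Since $\tilde p_t\ge\hat p_t$, we have $(\hat p_t-q_t)_+\le\hat p_t(1-U_t)$. Also

$$1-U_t(y)\le\mathbb E\Bigl[\mathbf 1\{z_T(B_T)<1\}+\int_t^TV_u(B_u)\,du\Bigm|B_t=y\Bigr].$$

Integrate against $\hat p_t$, noting that $B_t\sim\hat p_t$ implies $B_u\sim\hat p_u$. By (3),

$$V_u\le u^{-1}\bigl(d+\log(en)\bigr)\mathbf 1\{z_u<1\}.$$

Finally, $\int\hat p_u\mathbf 1\{z_u<1\}\le F(u)$. ∎

### C.2 Proof of Theorem 2

The projection changes the data with probability $O(n^{-2})$. Also $\mathbb E\,\mathsf{TV}(\varphi_T,\hat p_T)\le\mathbb E|X|/\sqrt T=O(n^{-2})$. So here and in Appendix D we may replace $Q_t^S$ by $q_t$, built from unprojected data.

Let $\mathcal B_u$ be the ball of radius $C\sqrt{(1+u)\log n}$, with $C$ so large that $P_u(\mathcal B_u^c)\le1/n$. Since $\mathbb E\hat p_u=p_u$,

$$\mathbb EF(u)\le\rho_u|\mathcal B_u|+1/n=\tilde O\bigl(\kappa n^{-1}(1+u^{-d/2})\bigr).$$

Lemma 2 then gives, for $n^{-2/d}\le t\le1$,

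$$\mathbb E\,\mathsf{TV}(q_t,\hat p_t)=\tilde O(\kappa n^{-1}t^{-d/2}).\tag{8}$$

Next, $\operatorname{Var}\hat p_t(y)\le n^{-1}(2\pi t)^{-d/2}p_t(y)$. Cauchy–Schwarz on $\mathcal B_t$ gives $\mathbb E\,\mathsf{TV}(\hat p_t,p_t)=\tilde O(n^{-1/2}t^{-d/4})$. This proves the first claim.

For $s\le2$, Taylor's formula gives $\|p_t-p_0\|_\infty=O(t^{s/2})$. Hence $\int(p_0-p_t)_+=\tilde O(t^{s/2}+1/n)$. Substituting $t_0$ proves the second claim. ∎

## D Accuracy without Early Stopping

For a continuous path $\omega$ with $\omega_0\notin S$, we have $z_t(\omega_t)\to0$ as $t\downarrow0$. Therefore $\tilde p_t(\omega_t)\exp(-\int_t^\tau V_u(\omega_u)\,du)$ converges to

$$\Gamma_\tau(\omega)=\rho_\tau\exp\Bigl(-1+\int_0^\tau\Bigl[\frac d{2t}(z_t\wedge1)-\frac12|\nabla z_t|^2\mathbf 1\{z_t<1\}\Bigr](\omega_t)\,dt\Bigr).$$

This is nonincreasing in $\tau$, because $V\ge0$. By the absolute continuity proved in Appendix B.2, the limit of (7) is the density of the whole path law. Hence a version of $q_0$ satisfies, for every $\tau\le T$,

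$$q_0(y)=\mathbb E\Bigl[\Gamma_T(B)\frac{\hat p_T}{\tilde p_T}(B_T)\Bigm|B_0=y\Bigr]\le\mathbb E[\Gamma_\tau(B)\mid B_0=y].\tag{9}$$

### D.1 Proof of Lemma 3

**Rescaling.** Define $\ell$ by $\rho_{\ell^2}=\bar p$. Move $y$ to the origin, and measure space in units of $\ell$ and time in units of $\ell^2$. The data become a binomial point process $\mu$ with intensity

$$\nu\,p_0(y+\ell x)/\bar p\le Ln\,\nu,\qquad\text{where }\nu=\kappa(2\pi)^{-d/2}.$$

Put $M=\log n$, $\mathcal D=\{|x|\le2M\}$ and $\gamma=\eta/\bar p\in[1/(Ln+1),1]$.

Apply (5) in the direction $-v$, at distance $r\sqrt{\bar p/\eta}$. Since $p_0\ge0$, this gives $|v|r\le2\bar p\sqrt\gamma$. As $2M\ell\le r$, the intensity of $\mu$ on $\mathcal D$ has the form

$$\nu\bigl(1+a\cdot x+\zeta(x)\bigr)\le5\nu,\qquad|a\cdot x|\le2\sqrt\gamma,\qquad|\zeta(x)|\le2\gamma.\tag{10}$$

Let $\Pi$ be a Poisson process of intensity $\nu$ on $\mathbb R^d$. A subscript $\mathcal D$ denotes restriction to $\mathcal D$.

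Let $B_0=0$ and $\tau=4^{2/d}\le16$. Abbreviate $z_t(B_t)$ and $\nabla z_t(B_t)$ by $z_t$ and $\nabla z_t$. Then (9) reads $q_0(y)\le\bar p\,\mathbb E_B\Lambda(\mu)$, where $\Lambda=e^{\xi-J}$ and

$$\xi=\int_0^1\frac d{2t}(z_t-t^{d/2})\,dt,$$

$$J=\int_0^1\frac d{2t}(z_t-1)_+\,dt+\int_1^\tau\frac d{2t}(1-z_t)_+\,dt+\frac12\int_0^\tau|\nabla z_t|^2\mathbf 1\{z_t<1\}\,dt.$$

Call the path *good* if $\sup_{t\le\tau}|B_t|\le M$. Norms $\|\cdot\|_\lambda$ are taken over the point process, with the path fixed.

**Step 1: Exponential moments.** Consider a binomial or Poisson process with intensity at most $A\nu$, where $A\ge1$. For every path, every $u\le1$ and every $1\le\lambda\le\kappa/2$, we claim that

$$\Bigl\|\exp\int_0^u\frac d{2t}z_t\,dt\Bigr\|_\lambda\le e^{2Au^{d/2}},\qquad\|\Lambda\|_\lambda\le eA.\tag{11}$$

The exponent equals $\kappa^{-1}\sum_x\phi(x)$, with $\phi(x)=\int_0^u\frac d{2t}e^{-|B_t-x|^2/2t}dt$. Expand $\phi^j$ over ordered times, and bound every kernel by $1$ except the one with the smallest time. This gives $\int\phi^j\le j!\,(2\pi u)^{d/2}$. Hence

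$$\mathbb E\exp\Bigl(\frac\lambda\kappa\sum_x\phi(x)\Bigr)\le\exp\Bigl(A\nu\int(e^{\lambda\phi/\kappa}-1)\Bigr)\le\exp(2A\lambda u^{d/2}),$$

which is the first bound. Monotonicity of $\Gamma$ gives $\Lambda\le u^{-d/2}\exp(-1+\int_0^u\frac d{2t}z_t\,dt)$. Taking $u=A^{-2/d}$ proves the second bound.

**Step 2: The homogeneous process.** We claim that, averaging over both $\Pi$ and $B$,

$$\mathbb E\Lambda(\Pi)\le1+e^{-\kappa}.\tag{12}$$

By translation invariance we may replace $B$ by $B-B_\tau$. This is a Brownian motion started from $0$ at time $\tau$ and run backwards. Given $\Pi$, identity (4) shows that $t^{-d/2}G(z_t)\exp(-\int_t^\tau V_u\,du)$ is a positive local martingale along this path. Its limit is $\Lambda(\Pi)$.

Fatou's lemma and $\mathbb Ez_\tau=4$ give

$$\mathbb E\Lambda(\Pi)\le\tfrac14\mathbb EG(z_\tau)\le1+\Pr[z_\tau<1].$$

Finally, $\Pr[z_\tau<1]\le e^\kappa\,\mathbb Ee^{-\kappa z_\tau}\le e^{\kappa-4\kappa(1-1/e)}\le e^{-\kappa}$.

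**Step 3: The nonlinear remainder.** Fix a good path, and let the point process be $\mu_{\mathcal D}$, its reflection $-\mu_{\mathcal D}$, or $\Pi_{\mathcal D}$. Put $\sigma^2=\kappa^{-1}+\gamma$ and $R=\Lambda-1-\xi$. We claim that

$$\|R\|_{\log n}=\tilde O(\sigma^2).\tag{13}$$

By (10) and the Gaussian tail outside $\mathcal D$,

$$|\mathbb Ez_t-t^{d/2}|+\sqrt t\,|\mathbb E\nabla z_t|\le C\sigma t^{d/2}.$$

For $\lambda\ge2$, Rosenthal's inequality [20] states that independent variables $X_i$ satisfy

$$\Bigl\|\sum_i(X_i-\mathbb EX_i)\Bigr\|_\lambda\le C\lambda\Bigl[\Bigl(\sum_i\mathbb EX_i^2\Bigr)^{1/2}+\Bigl(\sum_i\mathbb E|X_i|^\lambda\Bigr)^{1/\lambda}\Bigr].$$

It extends to Poisson sums by passing to the limit. For the summands of $z_t$, and of each coordinate of $\sqrt t\,\nabla z_t$, we have $\sum_i\mathbb E|X_i|^\lambda\le C^\lambda\kappa^{1-\lambda}t^{d/2}$. So $\Delta_t=z_t-t^{d/2}$ satisfies

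$$\|\Delta_t\|_\lambda+\sqrt t\,\|\nabla z_t\|_\lambda\le C\lambda\sigma t^{d/(2\lambda)}\qquad(0<t\le\tau).\tag{14}$$

For $\lambda=O(\log n)$, this gives $\|\xi\|_\lambda=\tilde O(\sigma)$. It also bounds the gradient term of $J$ by $\tilde O(\sigma^2)$.

The positive parts in the first two terms of $J$ are at most

$$\bigl(|\Delta_t|-|1-t^{d/2}|\bigr)_+\le|\Delta_t|\wedge\frac{\Delta_t^2}{|1-t^{d/2}|}.$$

Use the first bound for $|t-1|\le1/n$ and the second elsewhere. This gives $\|J\|_\lambda=\tilde O(\sigma^2)$.

Now $|R|\le(1+e^\xi)(\xi^2+J)$. Since $\kappa\ge4\log n$, (11) gives $\|e^\xi\|_{2\log n}=O(1)$. Hölder's inequality proves (13).

**Step 4: Points outside $\mathcal D$.** Fix a good path, and let $\chi$ be $\mu$ or $\Pi$. We claim that

$$\mathbb E|\Lambda(\chi)-\Lambda(\chi_{\mathcal D})|=O(1/n).\tag{15}$$

Write $z=z^0+z^1$ for the contributions from inside and outside $\mathcal D$. Then $|\log\Lambda(\chi)-\log\Lambda(\chi_{\mathcal D})|$ is at most

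$$H=\int_0^\tau\Bigl[\frac d{2t}z_t^1+|\nabla z_t^0||\nabla z_t^1|+|\nabla z_t^1|^2+|\nabla z_t^0|^2\mathbf 1\{z_t^0<1\le z_t\}\Bigr]dt.$$

Points outside $\mathcal D$ are at distance at least $M$ from the path. Hence

$$\mathbb Ez_t^1+\mathbb E|\nabla z_t^1|^2\le Cn^2e^{-M^2/4t},$$

which is smaller than every power of $1/n$. By (14), $\|\nabla z_t^0\|_4^2\le Ct^{d/4-1}$. It remains to bound the probability of the event in the indicator.

Let $I=[1-n^{-40},1]$ and $N\sim\mathcal N(0,I_d)$. Singling out one point in the sum defining $z_t^0$, and conditioning on the others, gives

$$\Pr[z_t^0\in I]\le2\,\mathbb E[z_t^0\mathbf 1\{z_t^0\in I\}]\le10\,t^{d/2}\sup_c\Pr[e^{-|N|^2/2}\in c+\kappa I].$$

The density of $e^{-|N|^2/2}$ is proportional to $(\log(1/u))^{d/2-1}$ on $(0,1)$, and so belongs to $L^{3/2}$. The right side is therefore $O((\kappa|I|)^{1/3})=O(n^{-13})$. With Markov's inequality for $z_t^1$, we get $\Pr[z_t^0<1\le z_t]=O(n^{-13})$.

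Cauchy–Schwarz now gives $\mathbb EH=O(n^{-6})$. Finally,

$$|\Lambda(\chi)-\Lambda(\chi_{\mathcal D})|\le\bigl(\Lambda(\chi)+\Lambda(\chi_{\mathcal D})\bigr)(H\wedge1).$$

The first factor has $L^2$ norm $O(n)$ by (11), and the second has $L^2$ norm $O(n^{-3})$. This proves (15).

**Step 5: Reflection and coupling.** Let $\mu^*$ be $\mu_{\mathcal D}$ or $-\mu_{\mathcal D}$, according to a fair coin. We claim that the laws of the point processes satisfy

$$\mathsf{TV}(\mu^*,\Pi_{\mathcal D})=\tilde O(\kappa\gamma).\tag{16}$$

We may assume $\kappa\gamma\le1$, so that $|a\cdot x|\le1$ on $\mathcal D$. Make three replacements.

- Replace $\mu_{\mathcal D}$ by a Poisson process with the same intensity. Since $\mathsf{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ [21], this costs at most $5\nu|\mathcal D|/n$.
- Remove $\zeta$ from the intensity (10). This costs at most $2\nu|\mathcal D|\gamma$.
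- Replace the equal mixture of the Poisson processes with intensities $\nu(1\pm a\cdot x)$ by $\Pi_{\mathcal D}$. The $\chi^2$-divergence is $\cosh(\nu\int_{\mathcal D}(a\cdot x)^2dx)-1$. So this costs at most $\nu\int_{\mathcal D}(a\cdot x)^2dx\le4\nu|\mathcal D|\gamma$.

Each cost is $\tilde O(\kappa\gamma)$, which proves (16).

Fix a good path. The linear term cancels in the intensity of $\mu^*$, so

$$\mathbb E\xi(\mu^*)\le\mathbb E\xi(\Pi_{\mathcal D})+2\gamma\le2\gamma.\tag{17}$$

Take a maximal coupling in (16) and apply Hölder's inequality with (13). This gives

$$|\mathbb ER(\mu^*)-\mathbb ER(\Pi_{\mathcal D})|\le\tilde O(\kappa^{-1}+\gamma)\,(1\wedge\kappa\gamma)^{1-1/\log n}=\tilde O(\gamma),$$

where we used $\gamma\gtrsim1/n$. Hence $\mathbb E\Lambda(\mu^*)\le\mathbb E\Lambda(\Pi_{\mathcal D})+\tilde O(\gamma)$.

**Conclusion.** Now average over the path too. Bad paths have probability $O(e^{-cM^2})$, so by (11) they contribute $O(1/n)$. The law of $B$ and the set of good paths are both symmetric. Using (15), Step 5, (15) again and (12), we get

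$$\mathbb E\Lambda(\mu)\le\mathbb E[\Lambda(\mu^*);\text{good}]+O(1/n)\le\mathbb E\Lambda(\Pi)+\tilde O(\gamma)\le1+\tilde O(\gamma).$$

Multiplying by $\bar p$ proves the first claim.

For the second claim, let $\bar\xi=\mathbb E_B[\xi(\mu_{\mathcal D});\text{good}]$. Its mean is at most $2\gamma$, by symmetry and (17). Its standard deviation is $O(\kappa^{-1/2})$, since $\operatorname{Var}z_t\le5t^{d/2}/\kappa$. By (13) and (15),

$$\mathbb E\bigl(q_0(y)/\bar p-1\bigr)_+\le\mathbb E\bar\xi_++\tilde O(\sigma^2)=\tilde O(\gamma+\kappa^{-1/2}).\qquad∎$$

### D.2 Proof of Theorem 3

Put $c_n=\kappa/n$ and $M=\log n$. By (8), $\mathsf{TV}(\mathbb Eq_1,p_1)=\tilde O(c_n)$. By (3), the drift moves the path by $O(\sqrt{\log n})$ during $[0,1]$. So $\mathbb Eq_0$ has mass $\tilde O(c_n)$ outside a ball $\mathcal B$ of radius $C\sqrt{\log n}$.

Recall that $\mathsf{TV}(q,p)=\int(q-p)_+$. By Lemma 3, it suffices to find $\eta(y)\ge1/n$ satisfying (5) and

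$$\int_{\mathcal B}\eta(y)\,dy=\tilde O(c_n^\beta).$$

**Case 1: $s\le2$.** Take $v=0$ if $s\le1$, and $v=\nabla p_0(y)$ otherwise. The left side of (5) is at most $C_1|x|^s$. Let $\eta=(1+4C_1M^2)c_n^{s/(s+d)}$. Then $r\le2Mc_n^{1/(s+d)}$, so $C_1r^s\le\eta$, and (5) follows.

**Case 2: $2<s\le4$.** We use a local scale of the kind familiar from Fefferman and Phong's decomposition of nonnegative functions. For $h>0$ chosen below, let

$$w=w(y)=\max\bigl\{h,\ p_0(y)^{1/s},\ \|\nabla^2p_0(y)\|_{\rm op}^{1/(s-2)}\bigr\},\qquad g(x)=w^{-s}p_0(y+wx).$$

Then $g\ge0$, $g(0)\le1$ and $\|\nabla^2g(0)\|_{\rm op}\le1$. The top-order Hölder seminorm of $g$ is at most $L$.

Odd Taylor terms cancel in $g(x)+g(-x)$, so this sum is bounded on the unit ball. By nonnegativity, $g$ is bounded there, and hence so are its Taylor coefficients. Thus the $C^s$ norm of $g$ on the unit ball is bounded independently of $y$ and $h$. In particular, for a constant $C_1\ge2$,

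$$|p_0(y+x)-p_0(y)-\nabla p_0(y)\cdot x|\le C_1w^{s-2}|x|^2\qquad(|x|\le w).\tag{18}$$

*Choice of $\eta$.* Let $K=4C_1M^2$ and $h^{s+d}=K^{(d+2)/2}c_n$. Define

$$a=\frac{c_n}{w^{s+d}},\qquad\theta=\frac{p_0(y)}{w^s}\vee a^{2/(d+2)},\qquad\eta=\frac1n\vee Kw^s\Bigl(\frac a\theta\Bigr)^{2/d}.$$

Since $w\ge h$, we have $K(a/\theta)^{2/d}\le Ka^{2/(d+2)}\le1$. Also $h^s\ge1/n$. So $\eta\le w^s$ and $\bar p\le2w^s$.

For either value of $\theta$ we have $\bar p\ge\theta w^s$. Therefore

$$C_1w^{s-2}r^2=Kw^s(aw^s/\bar p)^{2/d}\le\eta,\qquad r^2\bar p/\eta\le\frac{2w^2}{C_1}\le w^2.$$

Hence (18) implies (5).

*Integration.* Where $w=h$, we have $\eta\le h^s=\tilde O(c_n^\beta)$. Elsewhere we use

$$(a/\theta)^{2/d}\le a^\beta\theta^{-1/2}.$$

For $d\ge4$ this follows from $a,\theta\le1$ and $\beta\le2/d\le1/2$. For $d\le3$, the bound $\theta\ge a^{2/(d+2)}$ gives $(a/\theta)^{2/d}\le a^{3/(d+2)}\theta^{-1/2}$, and $\frac3{d+2}\ge\frac4{4+d}\ge\beta$.

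Since $w=\tilde O(1)$ and $s\ge\beta(s+d)$, we have $w^sa^\beta=\tilde O(c_n^\beta)$. We also have $\theta\ge1/n$ for large $n$. It remains to show that

$$\int_{\mathcal B\cap\{w>h\}}\theta(y)^{-1/2}\,dy=\tilde O(1).\tag{19}$$

If $w(y)>h$, then $g(0)=1$ or $\|\nabla^2g(0)\|_{\rm op}=1$. So on a ball $\{|x|\le c\}$ of constant radius, either $g\ge\frac12$, or $|\partial_e^2g|\ge\frac12$ for a fixed unit vector $e$. In the second case, $\{0\le g\le u\}$ meets each line parallel to $e$ in length $O(\sqrt u)$. In both cases,

$$|\{|x|\le c:g(x)\le u\}|=O(\sqrt u).$$

On this ball, the bound on the $C^s$ norm of $g$ gives $w(y+w(y)x)\le Cw(y)$. Hence $\theta(y+w(y)x)\gtrsim g(x)\vee n^{-1}$. So the average of $\theta^{-1/2}$ over the ball with center $y$ and radius $cw(y)$ is $O(\log n)$.

These balls have bounded radii. By the Besicovitch covering theorem, a subfamily with bounded overlap covers $\mathcal B\cap\{w>h\}$. Its total volume is $\tilde O(1)$, which proves (19). ∎

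## E Lower Bounds

### E.1 Proof of Theorem 4, part 1

The instances are smooth analogues of those in [12]. Let

$$\theta=\frac1{8n\varepsilon},\qquad N=\lfloor(2\theta)^{-1/(s+d)}\rfloor\ge1.$$

Divide $[0,1]^d$ into $N^d$ equal cubes $A_j$. Fix a smooth probability density $\psi$ with compact support in $(0,1)^d$. Let $\psi_j$ be its rescaling to a probability density on $A_j$, and let $\psi_0=\psi(\cdot+2e_1)$. For $\sigma\in\{0,1\}^{N^d}$ with $|\sigma|$ ones, put

$$p_\sigma=(1-\theta|\sigma|)\psi_0+\theta\sum_j\sigma_j\psi_j.$$

Since $\theta N^{s+d}\le\frac12$, these are densities satisfying Assumptions 1 and 2. Let $\bar Q_\sigma$ be the marginal law of the output under $p_\sigma$.

Suppose that $\sigma_j=0$, and let $\sigma'$ be $\sigma$ with this entry set to $1$. Given $S\sim p_\sigma^{\otimes n}$, replace each point in the support of $\psi_0$ by a draw from $\psi_j$, independently with probability $\theta/(1-\theta|\sigma|)\le2\theta$. The result $S'$ has law $p_{\sigma'}^{\otimes n}$. The number $H$ of replacements satisfies

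$$\mathbb E[e^{\varepsilon H}\mid S]\le e^{4n\theta\varepsilon}\le2.$$

Iterating the definition of privacy gives, conditionally on $S$ and $S'$,

$$\Pr[\mathcal M(S')\in A_j]\le e^{\varepsilon H}\Pr[\mathcal M(S)\in A_j]+\frac\delta\varepsilon(e^{\varepsilon H}-1).$$

Since $\delta/\varepsilon\le\theta/2$, it follows that $\bar Q_{\sigma'}(A_j)\le2\bar Q_\sigma(A_j)+\theta/2$.

The true masses of $A_j$ are $\theta$ under $\sigma'$ and $0$ under $\sigma$. So the two absolute errors on $A_j$ sum to at least $\theta/4$. Summing over $j$ and averaging over $\sigma$ gives a mean sampling error of at least

$$N^d\theta/16\ge c_{d,s}(n\varepsilon)^{-s/(s+d)}.\qquad∎$$

### E.2 Proof of Theorem 4, part 2

Let $S_j$ have $j$ points at $4\sqrt{\log n}\,e_1$ and $n-j$ points at the origin. Let $A=\{y:y_1\ge2\sqrt{\log n}\}$.

For these data sets, $F(u)=\tilde O(\kappa/n)$ for all $u\ge1$. By Lemma 2 and the initialization bound in Appendix C.2, there is an integer $J=\tilde O(\kappa)$ such that

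$$|Q_1^{S_j}(A)-j/n|\le J/n\qquad\text{for all }j.$$

The condition on $\kappa$ ensures that $5J\le n$.

The event $A$ has probability at most $J/n$ under $Q_1^{S_0}$ and at least $4J/n$ under $Q_1^{S_{5J}}$. So the Hellinger distance $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$ between these laws is at least $\sqrt{J/n}$. By the triangle inequality, some $j$ satisfies

$$\mathsf H^2(Q_1^{S_j},Q_1^{S_{j+1}})\ge\frac1{25nJ}.$$

The claim follows from $\mathrm{KL}\ge\mathsf H^2$ and the data processing inequality. ∎
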